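# The Polynomial-Time Dimension of PAC Learnable Classes Has a Threshold Near $n^3$ Examples, Assuming Exponentially Secure Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavaldà, López-Valdés, Mayordomo and Vinodchandran bounded the polynomial-space dimension of PAC learnable classes and left the polynomial-time case open. This paper shows that the answer depends on the number of examples, and locates the threshold up to logarithmic factors under a cryptographic assumption. Firstly, an exponential-time PAC learner with a polynomial number $m$ of examples yields a randomized algorithm that predicts all but an $\epsilon$ fraction of the truth table, in lexicographical order, in time $2^{O(n+m\log^2 n/n^2)}$. Hence, if E requires exponential-size circuits, classes learnable in exponential time with $O(n^3/\log^2 n)$ examples have polynomial-time dimension zero. Secondly, if exponentially secure pseudorandom generators exist, some class is PAC learnable in polynomial time with $n^3\log^{O(1)}n$ examples and has polynomial-time dimension one. Under this assumption, which implies the previous one, the exponent in our running time is optimal up to logarithmic factors for larger polynomials $m$ as well. Thirdly, under the same assumption, the threshold for deterministic membership-query learners is linear in $n$.

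## 1 Introduction

Effective dimension [15] measures a class of languages by how well its members can be predicted, one bit after another, within a resource bound. A learning algorithm also predicts, but it takes its examples from anywhere in the truth table. The two notions were compared by Gavaldà, López-Valdés, Mayordomo and Vinodchandran [5]. They bounded polynomial-time dimension (p-dimension) in terms of on-line mistake bounds. For PAC learning they obtained dimension zero in polynomial space and, with polynomially many examples, in quasi-polynomial time. Their paper ends by asking for a connection between PAC learning and p-dimension.

The difficulty is that a gale cannot see the labels of examples that lie ahead of it. Trying all labelings of $m$ examples takes time $2^{O(m)}$, which is polynomial in the length $2^n$ of the truth table only when $m=O(n)$. We show that the exponent $m$ can be divided by about $n^2$ and, under a cryptographic assumption, by no more.

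The main antecedents besides [5] are the following. Lindner, Schuler and Watanabe [12] proved that PAC learnable subclasses of P/poly have measure zero in EXP if EXP $\neq$ MA. Measure zero is compatible with dimension one. Hitchcock [9] developed the link between mistake bounds and p-dimension. Blum [2] separated PAC learning from mistake-bound learning using one-way functions, but his concepts are sparse, so his class has p-dimension zero. Nandakumar, Pulari, Akhil S and Sarma [16] used one-way functions to separate p-dimension from time-bounded Kolmogorov complexity rates.

On the other hand, prediction along a known order is studied as transductive on-line learning. Kakade and Kalai [11] and Cesa-Bianchi and Shamir [4] obtain sublinear regret from an algorithm that minimizes the error on arbitrarily labeled data, which a PAC learner does not provide. With only a consistency oracle, Attias, Hanneke and Ramaswami [1] obtain optimal mistake bounds from $O(T^{d+1})$ calls, for $T$ instances and VC dimension $d$. Wu [20] proves mistake lower bounds for polynomially many error-minimization calls. Those bounds are sublinear in $T$, so they do not give positive dimension.

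This paper has three results. Firstly, we turn an exponential-time PAC learner with a polynomial number $m$ of examples into a randomized predictor that runs in time $2^{O(n+m\log^2n/n^2)}$ (Theorem 3.1). Under the standard derandomization hypothesis, $O(n^3/\log^2 n)$ examples therefore force p-dimension zero. Secondly, assuming exponentially secure generators, we construct classes that are PAC learnable in polynomial time with $\kappa n^2\log^{O(1)}n$ examples and that circuits of size $2^\kappa$ cannot predict (Theorem 4.1). So p-dimension one is reached with $n^3\log^{O(1)}n$ examples, and quasi-polynomial time cannot be replaced by polynomial time in [5, Theorem 4.7]. Finally, under the same assumption, an elementary argument shows that dimension one is reached with slightly more than $n$ membership queries or uniformly distributed examples (Theorem 5.1). The factor $n^2$ is thus due to the learner having to succeed under every distribution.

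## 2 Preliminaries

Logarithms are in base 2, $\mathcal H$ is the binary entropy, and $\lambda$ is the empty string. We write $N=2^n$ and identify $\{0,1\}^n$, in lexicographical order, with $[N]=\{0,\dots,N-1\}$. An interval is *aligned* if its length is a power of two that divides its first element. A function of $n$ is a *polynomial bound* if it takes positive integer values, is at most $n^{O(1)}$, and is computable in time $n^{O(1)}$.

### 2.1 Effective dimension

An *$s$-gale* is a function $d:\{0,1\}^*\to[0,\infty)$ with $d(w0)+d(w1)=2^sd(w)$. It *succeeds* on a language if it is unbounded on the prefixes of its characteristic sequence. It is *p-computable* if $d(w)$ can be approximated within $2^{-t}$ in time polynomial in $|w|+t$. The *p-dimension* $\dim_{\rm p}(X)$ is the infimum of the $s$ for which a p-computable $s$-gale succeeds on every language in $X$.

### 2.2 Learning models

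A *concept* is a string $c\in\{0,1\}^N$, and a *concept class* $\mathcal C=\{\mathcal C_n\}$ has a nonempty set of concepts for each $n$. Its dimension is that of the set of languages $L$ with $L^{=n}\in\mathcal C_n$ for all $n$.

**Definition.** $\mathcal C$ is *PAC learnable with $m(n)$ examples* if there is a possibly randomized algorithm $A$ with the following property. For all fixed $\epsilon,\delta>0$, every $c\in\mathcal C_n$ and every distribution $D$ on $[N]$, the run $A(n,\epsilon,\delta)$ draws $O(m(n))$ labeled examples from $D$. With probability at least $1-\delta$ it outputs a hypothesis with error at most $\epsilon$ under $D$.

The learner runs in *exponential time* if, for fixed $\epsilon$ and $\delta$, both running it and evaluating its hypothesis take time $2^{O(n)}$. It runs in *polynomial time* if both take time polynomial in $n$, $1/\epsilon$ and $1/\delta$. The hypothesis class is arbitrary.

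**Definition.** A *predictor* receives $n$ and $c[0\ldots u-1]$ and guesses $c[u]$. A randomized predictor uses the same random string for all $u$. A predictor has *size* $S$ if each guess is computed by a randomized circuit of size $S$.

### 2.3 Dimension and predictors

The first direction is Theorem 3.1 of [5], in the lexicographical form noted at the end of Section 3 there.

**Proposition 2.1** [5] *Let $0<\alpha\le1/2$ be rational. If a deterministic predictor runs in time $2^{O(n)}$ and, for all large $n$, makes at most $\alpha N$ mistakes on every $c\in\mathcal C_n$, then $\dim_{\rm p}(\mathcal C)\le\mathcal H(\alpha)$.*

The converse direction is also a standard argument. We prove the form that we need.

**Proposition 2.2** *Suppose that for all constants $e,\gamma>0$ and all large $n$, every predictor of size $2^{en}$ makes more than $(1-\gamma)N/2$ expected mistakes on some $c\in\mathcal C_n$. Then $\dim_{\rm p}(\mathcal C)=1$.*

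**Proof.** Let $d$ be a p-computable $s$-gale with $s<1$ and $d(\lambda)>0$. The number $2^s=(d(0)+d(1))/d(\lambda)$ is p-computable, so $D(w)=1+2^{(1-s)|w|}d(w)$ is a p-computable 1-gale. Write
$$D(wb)=D(w)\bigl(1+(2b-1)\theta(w)\bigr),\qquad |\theta(w)|\le1 .$$
Since $D\ge1$, we can compute in polynomial time a multiple $\hat\theta(w)\in[-1,1]$ of $1/N$ within $2/N$ of $\theta(w)$. Fix a rational $\gamma>0$ with $2\gamma<(1-s)\ln2$.

Let $n$ be large and $|w|=N-1$. We claim that for some $c\in\mathcal C_n$ all the sums
$$\sum_{u<t}(2c[u]-1)\,\hat\theta\bigl(w\,c[0\ldots u-1]\bigr),\qquad t\le N,$$
are less than $\gamma N$. Otherwise, guess 1 with probability $(1+\hat\theta)/2$ until the sum first reaches $\gamma N$, and toss a fair coin afterwards. With $w$ hardwired this predictor has size $2^{O(n)}$. It makes at most $(1-\gamma)N/2$ expected mistakes on every concept, a contradiction.

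Build $L$ by choosing such a $c$ at each large length. Since $\ln(1+z)\le z$, the value of $\ln D$ anywhere within length $n$ exceeds its value at the start of that length by at most $\gamma2^n+2$. Thus $\ln D(L[0\ldots t-1])\le2\gamma t+O(\log t)$, and $d$ tends to 0 on $L$. □

### 2.4 Hypotheses

- **(D)** For some $\beta>0$, some language in E requires circuits of size $2^{\beta n}$ for all large $n$.
- **(G)** There are $\beta>0$ and a polynomial-time function $G$, mapping $\ell$ bits to $2\ell$ bits, such that for all large $\ell$ no circuit of size $2^{\beta\ell}$ distinguishes its output from uniform with advantage more than $2^{-\beta\ell}$.

Hypothesis (G) implies (D): take the range of $G$, ignoring the last bit at odd lengths. Under (D), Impagliazzo and Wigderson [10] compute, in time polynomial in $S$, a list of strings such that every circuit of size $S$ that accepts at least half of its inputs accepts a member of the list.

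## 3 Dimension and PAC learning with few examples

This section converts a PAC learner into a predictor. Only the removal of randomness at the end needs a hypothesis.

**Theorem 3.1** *Let $m$ be a polynomial bound and let $\mathcal C$ be PAC learnable in exponential time with $m(n)$ examples. For every $\epsilon>0$ there is a randomized predictor that runs in time*
$$2^{O(n+m(n)\log^2n/n^2)}$$
*and, for all large $n$, makes at most $\epsilon N$ expected mistakes on every $c\in\mathcal C_n$. Under (D) the predictor can be made deterministic.*

The predictor works on about $n/\log n$ scales. On each scale it tries to invent labels for $k$ future examples, in such a way that the learner still generalizes when they are combined with true examples from the recent past. Success is possible on fewer than $r$ scales, because the learner generalizes on very few labelings of $rk$ points. Failure shows that the true labeling lies in a recognizable set of probability at most $2^{-\kappa}$. Betting on this set gains about $\kappa$ bits for every $k$ labels, so failure is possible on about $k/\kappa$ scales. Balancing the two counts gives $rk=\kappa r^2$ examples.

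**Proof.** We may assume that $1/\epsilon\ge2$ is a power of two, and it suffices to obtain $5\epsilon N$ mistakes. Fix a rational $\eta\in(0,1/2)$ with $\mathcal H(\eta)\le\epsilon/8$. Let $m'=O(m)$ be the number of examples drawn by $A(n,\eta,1/4)$. We clock $A$ so that it produces a truth table in time $2^{O(n)}$ on every input. Define

- $B$, the least power of two with $B\ge n^3m$;
- $h$, the largest power of two with $B^{2h}\le N$, and $r=\epsilon h$;
- $\kappa$, the least power of two with $\kappa\ge n$ and $\kappa r^2\ge8m'/\epsilon$;
- $k=\kappa r$ and $M=kr$.

Then $h=\Theta(n/\log n)$, $\kappa=O(n+m\log^2n/n^2)$ and $k=o(B)$. In particular, $k$ divides $B$ for large $n$.

We first extract a test from the learner, in the spirit of the conversion of PAC learners into Occam algorithms [3].

**Lemma 3.2** *One can choose at random a test $T$ on sequences of $M$ labeled examples, computable in time $2^{O(n)}$, with the following properties.*

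1. *With probability $1-o(1)$, $T$ accepts every sequence labeled by a concept in $\mathcal C_n$.*
2. *For every sequence of $M$ instances, $T$ accepts at most $2^{\epsilon M/2}$ labelings.*

**Proof.** An *experiment* consists of $m'$ independent uniform indices in $[M]$ and coins for $A$. It *succeeds* on a sequence if $A$, given the indexed examples, outputs a hypothesis that errs on at most $\eta M$ entries. Choose $16(n+1)M$ independent experiments, and let $T$ accept if at least half of them succeed.

On a correctly labeled sequence each experiment succeeds with probability at least $3/4$, by the PAC guarantee for the uniform distribution on its entries. By Hoeffding's inequality, $T$ rejects it with probability at most $e^{-2(n+1)M}$. There are at most $2^{(n+1)M}$ sequences, which gives the first property.

For fixed instances, one experiment produces at most $2^{m'}$ hypotheses. It therefore succeeds on at most $2^{m'+\mathcal H(\eta)M}\le2^{\epsilon M/4}$ labelings. So $T$ accepts at most $2\cdot2^{\epsilon M/4}\le2^{\epsilon M/2}$ labelings. □

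From now on we fix a test with both properties and a target $c\in\mathcal C_n$. The exceptional event adds $o(N)$ expected mistakes.

**Scales.** For $0\le j\le h$, a *$j$-interval* is an aligned interval of length $N/B^{2j}$. For $j<h$ we cut each $j$-interval into $B$ equal *$j$-blocks*, and each block into $B$ equal *cells*. The cells are the $(j+1)$-intervals. If a block $v$ is not the last one in its $j$-interval, its *successor* $v^+$ is the next block. Let $v_j(u)$ be the $j$-block containing $u$.

For a block $v$ and $\omega\in[N]$, let $P(v,\omega)$ be the arithmetic progression with $k$ terms and difference $\#v/k$ that starts at $\min v+(\omega\bmod \#v/k)$. Its terms lie in different cells. These progressions partition $v$, and each of them occurs for equally many $\omega$.

**Records.** A *triple* $(j,P,y)$ consists of a stage $j<h$, a progression $P$ and a labeling $y\in\{0,1\}^k$. A *record* is a set of triples with distinct stages. We apply $T$ to $r$ triples by listing their labeled points in order of stage.

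Fix $\omega$. If $v_j(u)$ has a successor, the *true triple* of $u$ at stage $j$ is $(j,P,c|_P)$, where $P=P(v_j(u)^+,\omega)$.

Let $\sigma$ be a record whose stages are less than $j$. We call $\sigma$ *valid on the $j$-interval $I$* if, for every $u\in I$, the test accepts every choice of $r$ triples from among those of $\sigma$ and the true triples of $u$ at stages $j,\dots,h-1$. Three facts follow directly.

- **(V1)** Validity on $I$ depends on $c$ only through $c|_I$, and it is decidable in time $2^{O(n)}$.
- **(V2)** The empty record is valid on $[N]$.
- **(V3)** If $\sigma$ is valid on $I$, it is valid on every cell of $I$. If moreover $v$ is a block of $I$ with a successor and $P=P(v^+,\omega)$, then $\sigma\cup\{(j,P,c|_P)\}$ is valid on every cell of $v$.

**The algorithm.** Stage $j$ starts with a *forecast* $q_j:[N]\to\{1/k,\dots,(k-1)/k\}$, read as the probability of label 1. It also has a record $\sigma(I,\omega)$ for every $j$-interval $I$ and every $\omega$. Initially $q_0=1/2$ and all records are empty.

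Consider a $j$-interval $I$, a value $\omega$, and a block $v$ of $I$ that has a successor. Let $w_1,\dots,w_B$ be the cells of $v$, let $\sigma=\sigma(I,\omega)$, and let $P=P(v^+,\omega)$. Let $Q$ be the product distribution on $\{0,1\}^k$ given by $q_j$ on $P$. For $1\le i\le B+1$ put
$$V_i=\bigl\{y \bigm| Q(y)\le2^{-\epsilon k}\text{ and }\sigma\cup\{(j,P,y)\}\text{ is valid on each of }w_1,\dots,w_{i-1}\bigr\},$$
and let $W=V_{B+1}$. The algorithm takes two steps.

*Guessing.* Draw $4^\kappa$ independent samples from $Q$. For each $i\le B$, if some sample lies in $V_i$, take the first such sample $y$ and set $\sigma(w_i,\omega)=\sigma\cup\{(j,P,y)\}$. Otherwise set $\sigma(w_i,\omega)=\sigma$. The cells of the last block of $I$ simply inherit $\sigma$.

*Betting.* We bet by conditional acceptance probabilities, as in [18]. For $|z|\le k$ let $a(z)=2^{-\kappa}+Q(W\mid z)$, where the condition is that the labeling begins with $z$. Let $\hat a(z)$ be $2^{-\kappa}$ plus an empirical estimate of $Q(W\mid z)$, computed from $O(nk^24^\kappa)$ fresh samples. It is *accurate* if $|\hat a(z)-a(z)|\le2^{-\kappa}/(4k)$, which fails with probability at most $2^{-3n}$.

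If $\hat a(\lambda)\le3\cdot2^{-\kappa}$, the algorithm *bets* and assigns to the pair $(v^+,\omega)$ the conditional probabilities
$$\nu(b\mid z)=\frac{Q(b\mid z)\,\hat a(zb)}{Q(0\mid z)\,\hat a(z0)+Q(1\mid z)\,\hat a(z1)}.$$
Otherwise it assigns $\nu=Q$. For the first block of $I$, $\nu$ is also the product distribution given by $q_j$. We evaluate $\nu$ only at prefixes $z$ of $c|_P$. The whole run therefore uses at most $hN^2(2k+1)$ estimates, and all of them are accurate with probability $1-o(1)$.

The stage ends with a new forecast. Let $p(u)$ be the average, over all $\omega$ with $u\in P(v_j(u),\omega)$, of $\nu(1\mid z)$. Here $\nu$ belongs to the pair $(v_j(u),\omega)$, and $z$ lists the true labels of the terms preceding $u$. Set
$$q_{j+1}(u)=\frac{1+\lfloor(k-2)p(u)\rfloor}{k}.$$
This gives each label at least $1-2/k$ times the probability that $p(u)$ gives it.

The predictor chooses $j\in\{0,\dots,h-1\}$ uniformly, and guesses 1 at $u$ exactly when $q_j(u)\ge1/2$.

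**The algorithm is on-line.** Reserve a separate part of the random string for each draw. We claim that $q_j|_I$ and $\sigma(I,\omega)$ depend only on the labels before $I$. By (V1), the record of $w_i$ uses only the data of $I$ and the labels in $w_1,\dots,w_{i-1}$. The new forecast at $u\in v^+$ uses only the data of $I$, the labels in $v$, and earlier terms of a progression, which lie in earlier cells. The claim follows by induction.

So $q_j(u)$ can be computed by running all stages with the unknown labels replaced by 0. This takes time $2^{O(\kappa)}$, since $\kappa\ge n$.

**Analysis.** Call the pair $(v^+,\omega)$ a *win* if $c|_P\in W$ and $Q(W)\le2^{-\kappa}$. Let $g_j$ be the fraction of wins among all pairs of a $j$-block and a value $\omega$.

**Lemma 3.3** *If all estimates are accurate, then $\sum_{j<h}g_j\le2\epsilon h$.*

**Proof.** Consider a pair on which the algorithm bets, and let $y=c|_P$. Accuracy gives $\hat a(z)/a(z)\in[1-\frac1{4k},1+\frac1{4k}]$. Also $\sum_bQ(b\mid z)a(zb)=a(z)$. The product of the conditional probabilities therefore telescopes:
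$$\frac{\nu(y)}{Q(y)}\ge\Bigl(1-\frac1{2k}\Bigr)^k\frac{a(y)}{a(\lambda)}\ge\frac{a(y)}{2a(\lambda)}\ge2^{\kappa-3}a(y).$$
The last step uses $a(\lambda)\le4\cdot2^{-\kappa}$. Since $a(y)\ge2^{-\kappa}$, the ratio is at least $1/8$. On a win we have $a(\lambda)\le2\cdot2^{-\kappa}$, so the algorithm does bet, and $a(y)\ge1$ makes the ratio at least $2^{\kappa-3}$. Without a bet the ratio is 1.

Let $L_j$ be the average over $u$ of minus the logarithm of the probability that $q_j$ gives to $c[u]$. By convexity, averaging over $\omega$ does not increase this loss. Rounding adds at most $-\log(1-2/k)\le4/k$. Hence
$$L_{j+1}\le L_j+\frac{7-\kappa g_j}{k}.$$
As $L_0=1$ and $L_h\ge0$, we get $\kappa\sum_jg_j\le k+7h\le2k=2\kappa\epsilon h$. □

Now choose $u$ and $\omega$ uniformly, independently of each other and of the algorithm. Let $I_j$ be the $j$-interval containing $u$, and let $\sigma_j=\sigma(I_j,\omega)$.

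**Lemma 3.4** *With probability $1-o(1)$, $\sigma_j$ is valid on $I_j$ for every $j\le h$.*

**Proof.** By (V2) and (V3), a first failure requires a triple to be added for the cell containing $u$, with the resulting record invalid on that cell. Fix a stage, a block $v$, a value $\omega$ and the randomness of the earlier stages. This fixes $Q$ and the sets $V_1\supseteq\dots\supseteq V_{B+1}$.

Let the *lifetime* of $y$ be the largest $i$ with $y\in V_i$, or 0 if there is none. Suppose that the sample chosen for $w_i$ gives a record that is invalid on $w_i$. Then its lifetime is exactly $i$, and all earlier samples have smaller lifetimes. The lifetimes are independent and identically distributed, so the $t$-th one exceeds all earlier ones with probability at most $1/t$. The expected number of such cells is thus at most $1+\ln4^\kappa\le3\kappa$.

The cell of $u$ is uniform among the $B$ cells of its block. Summing over the stages, the probability of a failure is at most $3h\kappa/B=3k/(\epsilon B)=o(1)$. □

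**Lemma 3.5** *With probability $1-o(1)$, $\sigma_h$ has fewer than $r$ triples.*

**Proof.** By Lemma 3.4 it suffices to bound the probability that $\sigma_h$ contains $r$ triples accepted by $T$. Fix $u$ and $\omega$, which fixes the progression available at each stage. There are at most $2^h$ choices of $r$ stages. For each choice, $T$ accepts at most $2^{\epsilon kr/2}$ labelings.

A given labeling $y$ is added at stage $j$ only if $Q(y)\le2^{-\epsilon k}$ and $y$ is one of the $4^\kappa$ samples. Conditioned on all earlier stages, this has probability at most $2^{2\kappa-\epsilon k}$. For large $n$ we have $\epsilon k/2\ge3\kappa$, so the total probability is at most
$$2^h\,2^{\epsilon kr/2}\,2^{(2\kappa-\epsilon k)r}\le2^{h-\kappa r}=o(1).\qquad\square$$

Call a pair of a $j$-block and a value $\omega$ *hard* if the product distribution given by $q_j$ assigns probability at most $2^{-\epsilon k}$ to the true labels of its progression. Let $f_j$ be the fraction of hard pairs. Each mistake made by rounding $q_j$ contributes a factor of at most $1/2$ to that probability. So a pair that is not hard contains fewer than $\epsilon k$ mistakes, and rounding $q_j$ errs on at most an $\epsilon+f_j$ fraction of $[N]$.

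With probability $1-o(1)$ the conclusions of Lemmas 3.4 and 3.5 hold, together with the following two statements.

- Every $v_j(u)$ has a successor. This fails with probability at most $h/B$.
- At each stage where the set $W$ for $v_j(u)$ and $\omega$ has $Q(W)>2^{-\kappa}$, some sample lies in $W$. This fails with probability at most $he^{-2^\kappa}$.

Assume all of this, and suppose that $(v_j(u)^+,\omega)$ is hard and $\sigma_{j+1}=\sigma_j$. Then $c|_P\in W$, by (V3). No sample lies in $W$, since no triple was added, and so $Q(W)\le2^{-\kappa}$. The pair is therefore a win. Thus, among the $h$ pairs $(v_j(u)^+,\omega)$, the number of hard pairs is at most $r$ plus the number of wins.

The successor map is a bijection from the blocks that are not last to the blocks that are not first. Taking expectations and using Lemma 3.3,
$$\sum_{j<h}\Bigl(\mathbb E f_j-\frac1B\Bigr)\le r+\sum_{j<h}\mathbb E g_j+o(h)\le3\epsilon h+o(h).$$
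Since $j$ is uniform, the predictor makes at most $(4\epsilon+o(1))N\le5\epsilon N$ expected mistakes.

**Removing randomness.** For each $c\in\mathcal C_n$, at least half of the random strings lead to at most $10\epsilon N$ mistakes. With $c$ hardwired, this property is checked by a circuit of size $2^{O(\kappa)}$. Under (D), the list from Section 2.4 therefore contains such a string. Treat its $2^{O(\kappa)}$ members as experts. The weighted majority algorithm [14] makes at most three times the mistakes of the best expert, plus $O(\kappa)$. It is deterministic and runs in time $2^{O(\kappa)}$. Rescaling $\epsilon$ completes the proof. □

Proposition 2.1 now gives a polynomial-time counterpart of [5, Theorem 4.7 and Corollary 4.4].

**Corollary 3.6** *Assume (D). Every class that is PAC learnable in exponential time with $O(n^3/\log^2n)$ examples has p-dimension 0. Equivalently, a class of positive p-dimension has no such learner, for any hypothesis class.*

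## 4 Dimension and PAC learning with more examples

This section shows that, under (G), only the logarithmic factors in the exponent of Theorem 3.1 can be improved. This remains so for learners that run in polynomial time.

**Theorem 4.1** *Assume (G). There is a constant $c_0$ such that for every polynomial bound $\kappa(n)\ge n$ there is a class $\mathcal C$, whose concepts have polynomial-size circuits, with the following properties.*

1. *$\mathcal C$ is PAC learnable in polynomial time with $\kappa(n)\,n^2\log^{c_0}n$ examples.*
2. *For large $n$, every predictor of size $2^{\kappa(n)}$ makes at least $(1/2-2/\log n)N$ expected mistakes on some $c\in\mathcal C_n$.*

As in Blum's construction [2], we use the tree of seeds of Goldreich, Goldwasser and Micali [6], arranged so that later examples reveal earlier labels. In [2] a seed is written inside a rare positive instance. Here the truth table must stay almost random, and every large enough set of positive examples must reveal the seed. We achieve this by forcing the label 0 on a sparse set that depends on the seed. The examples then give the seed away by avoiding that set.

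**Proof.** Let $\ell$ be the least power of two with $\ell\ge n$ and $\beta\ell\ge3\kappa$. The sparse sets come from the following lemma.

**Lemma 4.2** *For large $n$ there are an integer $b$ with $\ell\le2^b\le\ell n\log^{O(1)}n$, and sets $R_K\subseteq[N]$ for $K\in\{0,1\}^\ell$, with the following properties.*

1. *Membership in $R_K$ is decidable in polynomial time, given $K$.*
2. *$R_K$ contains at most a $1/(n\log n)$ fraction of every aligned interval of length $2^b$.*
3. *Given $S\subseteq[N]$ with $\#S\ge2^{b+3}$, all $K$ with $R_K\cap S=\emptyset$ can be listed in time polynomial in $n$ and $\#S$.*

**Proof.** We use two results of Guruswami, Umans and Vadhan [7].

- *Expander.* Let $E$ be irreducible of degree $i$ over $\mathbb F_p$. For $f$ of degree less than $i$ and $y\in\mathbb F_p$, let
$$\Phi(f,y)=\bigl(y,\ f(y),\ (f^2\bmod E)(y),\ \dots,\ (f^{2^{t-1}}\bmod E)(y)\bigr).$$
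Every set $X$ of at most $2^t$ such polynomials has $\#\Phi(X\times\mathbb F_p)\ge(p-(i-1)t)\,\#X$.
- *Extractor.* For $n'\ge2\mu$ there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^{n'}\times\{0,1\}^{O(\log n')}\to\{0,1\}^\mu$ with the following property. On any set of $2^{2\mu}$ first arguments, with the second argument free, it attains at least half of its possible values.

All fields below have characteristic two, so irreducible polynomials can be found in deterministic polynomial time [19].

Let $q$ be the least power of two with $q\ge\ell^2n^3$. Put $\mu=3\log q=O(\log n)$ and $t=2\mu+1$. An *index* is an element of $\mathbb F_q^3$, identified with $\{0,1\}^\mu$.

View a string $z$ of length $i\le\ell$ as a polynomial over $\mathbb F_p$, where $p$ is the least power of two with $p\ge2it$. Let $\Gamma(z)$ be the set of all indices $\mathrm{Ext}(\Phi(z,y),\cdot)$, over all $y$ and all second arguments. The values of $\Phi$ have $O(\log^2n)$ bits, so $\#\Gamma(z)\le i\log^{O(1)}n$, with an absolute constant in the exponent. On any $2^t$ strings of length $i$, the map $\Phi$ takes at least $p\,2^{2\mu}$ values. Hence:

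$(*)$ *For any $2^t$ distinct strings $z$ of the same length, the sets $\Gamma(z)$ together contain at least half of all indices.*

Let $\Gamma^*(K)$ be the union of $\Gamma(z)$ over the aligned substrings $z$ of $K$, of lengths $1,2,4,\dots,\ell$. Its size is at most some computable $\tau$ with $\ell\le\tau\le\ell\log^{O(1)}n$. Let $2^b$ be the least power of two with $2^b\ge\tau n\log n$. For large $n$ we have $b<n$ and $q\ge8n2^b$.

Write a point as $u=e2^b+f$ with $0\le f<2^b$, and read the bits of $e$ as the coefficients of a polynomial of degree less than $n$. For an index $\rho=(x,x_1,x_0)$, let $Y_\rho$ be the set of $u$ such that $f$ equals the first $b$ bits of $x_1e(x)+x_0$. Define
$$R_K=\bigcup_{\rho\in\Gamma^*(K)}Y_\rho .$$
Each $Y_\rho$ has exactly one point in every aligned interval of length $2^b$. This proves the first two properties.

For the third, let $Z=\#(S\cap Y_\rho)$ for a uniform index $\rho$. Each point lies in $Y_\rho$ with probability $2^{-b}$. Two distinct points with the same $e$ never both lie in $Y_\rho$. For points with $e\ne e'$, we have $e(x)=e'(x)$ with probability at most $n/q$, and otherwise the two events are independent. By Chebyshev's inequality,
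$$\Pr[Z=0]\le\frac1{\mathbb EZ}+\frac{n2^b}{q}\le\frac14 .$$

Say that $z$ *passes* if $Y_\rho\cap S=\emptyset$ for all $\rho\in\Gamma(z)$. By $(*)$, fewer than $2^t=n^{O(1)}$ strings of each length pass. We now decode by doubling, as in [17]. Let $\Lambda_i$ be the set of strings of length $i$ all of whose aligned substrings pass, the string itself included. Then $\#\Lambda_i<2^t$, and $\Lambda_{2i}$ is found by testing all concatenations of two members of $\Lambda_i$. The required list is $\Lambda_\ell$. □

**The class.** Write $G(K)=G_0(K)G_1(K)$, with halves of length $\ell$. Let $I_0$ and $I_1$ be the left and right halves of an aligned interval $I$. Given $K\in\{0,1\}^\ell$, assign *seeds* by
$$K_{[N]}=K,\qquad K_{I_0}=G_0(K_I),\qquad K_{I_1}=G_1(K_I).$$
Let $F_K(u)$ be the first bit of $K_{\{u\}}$. If $\#I_1\ge2^b$, the *mask of $I$* is $R_{K_{I_0}}\cap I_1$. Define $c_K[u]=0$ if $u$ lies in some mask, and $c_K[u]=F_K(u)$ otherwise.

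Let $\mathcal C_n=\{c_K\mid K\in\{0,1\}^\ell\}$, and let $\mathcal C_n$ contain only the zero concept for the finitely many remaining $n$. The bit $c_K[u]$ is computable in polynomial time from $K$ and $u$. For every $K$, the masks cover at most a $1/\log n$ fraction of $[N]$, since there are at most $n$ levels.

**Learnability.** For an aligned interval $I$ and $K'\in\{0,1\}^\ell$, define a function $\varphi_{I,K'}$ on $[N]$ as follows.

- On $I_0$, it is the labeling obtained by running the construction inside $I_0$ from the seed $K'$, using only the masks of intervals contained in $I_0$.
- On $I_1$, it is 0 on $R_{K'}$ and 1 elsewhere.
- Outside $I$, it is 1.

Put $k=2^{b+3}$. The learner draws $m$ examples and lets $S$ be the set of positive ones. It walks down from $I=[N]$, moving to $I_1$ if $\#(S\cap I_1)\ge k$ and to $I_0$ otherwise. Let $u^*$ be the point reached, and let $\mathcal R$ be the set of intervals at which it moved right.

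Every point after $u^*$ lies in a right half that the walk declined. So $S$ has at most $nk$ points $u\ge u^*$. Every point $u<u^*$ lies in $I_0$ for exactly one $I\in\mathcal R$. The larger intervals having $u$ in their right half are precisely the earlier members of $\mathcal R$. Each of them has a mask, because its right half has at least $k$ points. Hence
$$c_K[u]=\bigwedge_{I\in\mathcal R}\varphi_{I,K_{I_0}}(u)\qquad\text{for all }u<u^*.\tag{1}$$

For $I\in\mathcal R$, the set $S\cap I_1$ avoids $R_{K_{I_0}}$. Lemma 4.2 therefore gives a polynomial-size list containing $K_{I_0}$. The learner forms $\varphi_{I,K'}$ for all $I\in\mathcal R$ and all listed $K'$, and discards the functions that are 0 on a positive example before $u^*$.

By (1), some $n$ or fewer of the remaining functions together reject all negative examples before $u^*$. The greedy set cover algorithm, used as in [8], finds $O(n\log m)$ functions that do so. The hypothesis is their conjunction for $u<u^*$, and the indicator of $S$ for $u\ge u^*$.

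This hypothesis agrees with the whole sample. It is determined by at most $nk$ of the examples and $O(n\ell\log m)$ further bits, so the sample compression argument [13] applies. There are $2^{O(nk\log m)}$ choices of example positions and bits. For each choice, the probability that the resulting hypothesis has error above $\epsilon$ and agrees with the other examples is at most $e^{-\epsilon(m-nk)}$. It is thus enough to take
$$m=O\Bigl(\frac{nk}{\epsilon}\log\frac{nk}{\epsilon}+\frac1\epsilon\log\frac1\delta\Bigr).$$
The learner runs in polynomial time, and $nk\le\kappa n^2\log^{O(1)}n$. This proves the first statement.

**Unpredictability.** Let $K$ be uniform and fix $u$. Let $\xi$ be the list of seeds $K_{I_0}$ over all aligned intervals $I$ with $u\in I_1$.

Every $u'<u$ lies in one of these left halves $I_0$. Each mask that can affect $u'$ is either generated inside that half or determined by another seed in $\xi$. Thus $c_K[0\ldots u-1]$ is computable from $\xi$ by a circuit of size $Nn^{O(1)}$.

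Replace the $n$ applications of $G$ on the path to $u$ by uniform strings, one at a time, starting from the root. After all replacements, $F_K(u)$ is a uniform bit independent of $\xi$. A predictor of size $2^\kappa$, together with the computation of its input, has size at most $2^\kappa+Nn^{O(1)}\le2^{\beta\ell}$. So each replacement changes its probability of guessing $F_K(u)$ by at most $2^{-\beta\ell}$. That probability is therefore at most $1/2+n2^{-\beta\ell}$.

Finally, $c_K$ and $F_K$ differ on at most $N/\log n$ points. Averaged over $K$, the predictor makes at least
$$\Bigl(\frac12-n2^{-\beta\ell}-\frac1{\log n}\Bigr)N\ge\Bigl(\frac12-\frac2{\log n}\Bigr)N$$
expected mistakes. This proves the second statement. □

Taking $\kappa=n\lceil\log n\rceil$ (for $n\ge2$) and applying Proposition 2.2 gives the counterpart of Corollary 3.6.

**Corollary 4.3** *Assume (G). Every class that is PAC learnable in exponential time with $O(n^3/\log^2n)$ examples has p-dimension 0. Some subclass of P/poly is PAC learnable in polynomial time with $n^3\log^{O(1)}n$ examples and has p-dimension 1.*

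For a polynomial bound $m\ge n^3\log^{c_0+1}n$, take $\kappa=\Theta(m/(n^2\log^{c_0}n))$. Theorem 4.1 then shows that, under (G), the exponent in Theorem 3.1 is optimal up to a factor $\log^{O(1)}n$.

Some unproved hypothesis is needed for dimension one. If P = PSPACE, the halving algorithm predicts the classes above in time $2^{O(n)}$ with polynomially many mistakes, and they have p-dimension 0.

## 5 Dimension and membership-query learning

This section compares the cubic threshold with two other ways of obtaining labels. The proofs are elementary, because in both cases the seed can be stored at the end of the truth table.

**Theorem 5.1**

1. *If $\mathcal C$ is learnable by a deterministic algorithm with $O(n)$ membership queries, where running it and evaluating its hypothesis take time $2^{O(n)}$, then $\dim_{\rm p}(\mathcal C)=0$.*
2. *Assume (G), and let $\ell$ be a polynomial bound with $\ell(n)/n\to\infty$. Some class of p-dimension 1 is learnable in polynomial time with $\ell(n)$ membership queries.*
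3. *Assume (G). Some class of p-dimension 1 is learnable in polynomial time with $O(n\log^3n)$ examples from the uniform distribution.*

**Proof.** For the first statement, run the clocked learner on all sequences of answers. This lists $2^{O(n)}$ truth tables, including every concept in $\mathcal C_n$. Predicting by the majority of the tables consistent with the past makes $O(n)$ mistakes, and Proposition 2.1 applies.

For the other two, let $K\in\{0,1\}^\ell$ and $\ell\le Z=o(N)$. Let the concept equal $F_K$ on the first $N-Z$ points, and repeat $K$ cyclically on the last $Z$ points. The replacement argument of Theorem 4.1 applies to every $u<N-Z$. Since $\ell/n\to\infty$, predictors of size $2^{O(n)}$ make at least $(1/2-o(1))N$ expected mistakes on some concept. By Proposition 2.2 the class has p-dimension 1.

With $Z=\ell$, querying the last $\ell$ points reveals $K$. With $\ell=n\lceil\log n\rceil$ and $Z=\lceil N/\log n\rceil$, each bit of $K$ occupies an $\Omega(1/(\ell\log n))$ fraction of the points. Then $O(\ell\log n\log(\ell/\delta))$ uniform examples reveal $K$ with probability at least $1-\delta$. □

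The proof of [5, Theorem 4.1] uses the learner only under the uniform distribution. By the third statement, under (G), no argument with that restriction can establish Corollary 3.6.

## 6 Future work

We have not closed the logarithmic gap between the two halves of Corollary 4.3. It is also open whether Corollary 3.6 holds without (D) for deterministic learners.
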